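\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\diam}{\operatorname{diam}}

\title{Antipodal Core Imputations of\\ General Graph Matching Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The core of an assignment game contains two antipodal imputations: between them, every player moves across her whole range of core profits. Vazirani asked what becomes of this theorem of Shapley and Shubik in general graph matching games with non-empty core. We prove the following for such games on $n$ players.
\begin{enumerate}
\item An antipodal pair exists exactly when a certain subgraph, computable in polynomial time, is bipartite.
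\item There are always two core imputations whose $\ell_1$-distance is an $\Omega(1/\log n)$ fraction of the sum of the ranges. This is best possible.
\item The fraction is $\Omega(1/\log(k+2))$ if the graph has treewidth $k$, or becomes bipartite when $k$ players are removed. This too is best possible. If the graph has no $K_h$ minor, the fraction is $\Omega(1/(\log h+\log\log n))$.
\item Computing the $\ell_1$-diameter of the core is NP-hard.
\end{enumerate}
The guarantees in 2 and 3 extend to all $\ell_p$ norms, and they hold for each player separately under a lottery over the core. They rest on ball-carving constructions for a directed graph that records how a gain for one player forces gains for others.
\end{abstract}

\section{Introduction}

The paper of Shapley and Shubik \cite{SS71} gives two descriptions of the core of the assignment game. The algebraic one identifies it with the optimal solutions of a dual linear program. The geometric one says that it has two \emph{antipodal} points: one is best for every player on the first side of the market and worst for every player on the second, and the other is the reverse. A single binary choice, such as which side bids in an auction \cite{DGS86}, can therefore decide everything that any player has at stake.

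Deng, Ibaraki and Nagamochi \cite{DIN99} extended the algebraic description to matching games on general graphs whose core is non-empty. Vazirani \cite{Vaz22} named these \emph{concurrent games}, determined through complementarity what their cores can pay to players and teams, and posed the extension of the geometric description as an open problem. That problem is our subject.

As a running picture, take a tennis club that divides the prize money of its doubles teams. Call the difference between a player's best and worst core profit her \emph{range}. In mixed doubles the dispute over the division is one between women and men. If any two players may form a team, there are no evident sides, and three questions arise.
\begin{enumerate}
\item Which concurrent games still have an antipodal pair?
\item In the others, how much of the players' ranges can a choice between two core imputations decide?
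\item Can the two core imputations that are furthest apart be found efficiently?
\end{enumerate}

The first question has a short answer. Call a team \emph{contested} if the worst core profits of its two members add up to less than its earnings. An antipodal pair exists if and only if the contested teams form a bipartite graph (Theorem~\ref{thm.exact}).

The second question is the main one. For the prism over an odd cycle, any two core imputations may leave some player within an $O(1/n)$ fraction of her range (Example~\ref{ex.prism}), so we must average over players or randomize. Convexity then gives a fraction of order $1/n$ at once. We show that the true order is $1/\log n$. Every concurrent game has a lottery over its core that moves each player, with constant probability, by an $\Omega(1/\log n)$ fraction of her range (Theorem~\ref{thm.main}). On the other hand, there are games in which any two core imputations differ by only $O(1/\log n)$ of the range for the average player (Theorem~\ref{thm.tight}). In these games each player has much to gain, but no division of the club into two sides captures more than a vanishing part of it.

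The loss is governed by the structure of the graph rather than its size. We measure this by the \emph{bipartite width} $\kappa$, which is zero for bipartite graphs, at most the treewidth plus one, and at most the number of players whose removal leaves a bipartite graph. Theorem~\ref{thm.main} replaces $\log n$ by $\log(\kappa+2)$, which is tight. For graphs with no $K_h$ minor it replaces $\log n$ by $\log h+\log\log n$. We do not know whether the last term is needed.

The answer to the third question is negative for the $\ell_1$ norm, unless P $=$ NP (Theorem~\ref{thm.hard}).

\section{Related Works}

The survey \cite{BBJ+23} covers the computational theory of matching games. Bir\'o, Kern and Paulusma \cite{BKP12} find a core imputation by passing to a bipartite double of the graph. Andersson et al.\ \cite{AGTY14} give an adjustment process that finds one or shows that there is none, and Alkan and Tuncay \cite{AT14} establish a median property in place of the lattice property. For assignment games, the midpoint of the antipodal pair is Thompson's fair division point \cite{Tho81}. Its analogue, Lemma~\ref{lem.center} below, also follows from the doubling construction, and we claim no novelty for it. The size of the core of random two-sided markets is studied in \cite{KSS14}. We know of no earlier bound on the diameter of the core of a concurrent game in terms of the ranges.

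Our methods come from the geometry of graphs. The order $p/\log n$ for $\ell_p$ parallels the embedding theorems of Bourgain \cite{Bou85} and Matou\v{s}ek \cite{Mat97}, and the use of expanders for a matching bound goes back to \cite{AM85,LLR95}. Carving balls of exponentially distributed radius is due to Bartal \cite{Bar96}, among others. Region growing in the implication digraph of a 2CNF formula appears in \cite{KPRT97}.

For undirected graphs, padded decompositions with constant loss for a fixed excluded minor are due to Klein, Plotkin and Rao \cite{KPR93}. The optimal logarithmic dependence was obtained by Filtser et al.\ \cite{FFI+24} for treewidth and by Conroy and Filtser \cite{CF25} for minors. These theorems do not apply directly here, because our distances are directed and forgetting the directions can make them vanish (Example~\ref{ex.triangle}). Section~\ref{sec.width} adapts the idea, from \cite{FFI+24}, of growing balls from the bags in nested rounds. Section~\ref{sec.minor} combines the separator argument of Plotkin, Rao and Smith \cite{PRS94} with Thorup's idea of using short directed paths as separators \cite{Tho04}.

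\section{The Core of Concurrent Games}

\subsection{Definitions and Preliminary Facts}

Let $G=(V,E)$ be a graph on $n\ge2$ players with positive edge weights $w$. The \emph{worth} $p(S)$ of a coalition $S$ is the weight of a maximum weight matching of $G[S]$. The \emph{core} consists of the vectors $x\ge0$ with $x(V)=p(V)$ and $x(S)\ge p(S)$ for all $S$. The game is \emph{concurrent} if its core is non-empty, and we assume this throughout.

Fix a maximum weight matching $M$, and write $\bar\imath$ for the partner of a matched player $i$. Summing over the edges of matchings gives the standard description of the core \cite{DIN99}: it is the set of $x\ge0$ such that $x_i+x_j\ge w_{ij}$ on every edge, equality holds on $M$, and unmatched players get zero.

\begin{definition}
Let $x_i^{\min}$ and $x_i^{\max}$ be the least and greatest profit of $i$ in the core. Her \emph{range} is $R_i=x_i^{\max}-x_i^{\min}$, and she is \emph{active} if $R_i>0$. Put $r_i=R_i/2$ and $c_i=x_i^{\min}+r_i$. The vector $c$ is the \emph{center}, and $s_{ij}=c_i+c_j-w_{ij}$ is the \emph{slack} of edge $ij$.

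Core imputations $x,y$ are \emph{antipodal} if $|x_i-y_i|=R_i$ for all $i$. We write $\diam_p$ for the $\ell_p$-diameter of the core.
\end{definition}

For $1\le p<\infty$ we have $\diam_p\le\|R\|_p$, with equality exactly when an antipodal pair exists.

\begin{lemma}\label{lem.center}
The center is in the core, and $s_{ij}\ge|r_i-r_j|$ for every edge $ij$.
\end{lemma}

\begin{proof}
A core imputation with $x_i=x_i^{\min}$ shows that $x_i^{\min}+x_j^{\max}\ge w_{ij}$, that is, $s_{ij}\ge r_i-r_j$. The same holds with $i$ and $j$ exchanged. On an edge of $M$ the two profits have constant sum, so $r_i=r_j$ and $s_{ij}=0$. Unmatched players have $c_i=0$.
\end{proof}

\begin{definition}
An edge $ij$ is \emph{contested} if $x_i^{\min}+x_j^{\min}<w_{ij}$, or equivalently $s_{ij}<r_i+r_j$. The \emph{contested graph} $H$ consists of the active players and the contested edges.
\end{definition}

By Lemma~\ref{lem.center}, both ends of a contested edge are active. Every active player is matched, and the edge to her partner is contested. An uncontested edge is satisfied by any vector $x\ge x^{\min}$. Hence $c+t$ is in the core if and only if $t$ vanishes on the inactive players and
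\begin{equation}\label{eq.core}
|t_i|\le r_i,\quad t_{\bar\imath}=-t_i\quad(i\in V(H)),\qquad t_i+t_j\ge-s_{ij}\quad(ij\in E(H)).
\end{equation}

\subsection{The first question: Exact antipodal pairs}

\begin{theorem}\label{thm.exact}
A concurrent game has an antipodal pair if and only if its contested graph is bipartite. This can be decided, and a pair found, in polynomial time.
\end{theorem}

\begin{proof}
Given an antipodal pair, color each active player by the imputation in which she gets her minimum. The ends of a contested edge cannot both be at their minimum, so the coloring is proper.

Conversely, let $\sigma:V(H)\to\{+1,-1\}$ be a proper coloring and put $t_i=\sigma_ir_i$. On a contested edge, $|t_i+t_j|=|r_i-r_j|\le s_{ij}$. So both $t$ and $-t$ satisfy (\ref{eq.core}). The graph $H$ is found by solving $2n$ linear programs.
\end{proof}

For bipartite $G$ this recovers the antipodal pair of \cite{SS71}. The next example will also be used in Section~\ref{sec.tight}.

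\begin{example}\label{ex.prism}
Let $\Lambda$ be a graph with no odd cycle shorter than $g\ge3$. Its \emph{prism game} has players $v,\bar v$ for each vertex $v$. The edges $v\bar v$ have weight $g$. For each edge $uv$ of $\Lambda$, the edges $uv$ and $\bar u\bar v$ have weight $g-1$. The edges $v\bar v$ form the unique maximum weight matching. The core pays $g/2+t_v$ to $v$ and $g/2-t_v$ to $\bar v$, where
\[
|t_v|\le g/2,\qquad |t_u+t_v|\le1\quad(uv\in E(\Lambda)).
\]
Fix $v$. Put $t_u=(-1)^j\max\{0,g/2-j\}$ for $u$ at distance $j$ from $v$, and $t_u=0$ in other components. This is feasible, because an edge between two vertices at distance $j$ forces $2j+1\ge g$. So is its negative. Hence every player has range $g$ and center $g/2$.

Now let $\Lambda$ be an odd cycle of length $g$, so that $n=2g$. For feasible $t,t'$, the vector $t-t'$ has weakly the same sign at the two ends of some edge. One of these ends has $|t_v-t'_v|\le1$. So any two core imputations move some player by at most $2/n$ of her range.
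\end{example}

\section{The Second Question: Approximately Antipodal Imputations}

The following parameter is a variant of the $\mathcal H$-treewidth of \cite{EGHK21}.

\begin{definition}\label{def.width}
Take a tree decomposition of a graph together with a vertex set $X$, such that deleting $X$ leaves a bipartite graph and each vertex outside $X$ lies in exactly one bag. Its \emph{width} is the largest number of vertices of $X$ in a bag. The \emph{bipartite width} of the graph is the least possible width.
\end{definition}

Taking all vertices as $X$ shows that the bipartite width is at most the treewidth plus one. Taking a single bag shows that it is at most the size of any set that meets all odd cycles. It does not increase on passing to a subgraph, so the hypotheses below may be checked on $G$ instead of $H$.

\begin{theorem}\label{thm.main}
There is an absolute constant $C$ with the following property. Suppose the contested graph of a concurrent game has bipartite width $\kappa$ and no $K_h$ minor, where $h\ge2$. Put
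\[
T=\min\{\kappa+2,\ h\log_2n\}.
\]
Then for every $\alpha\in(0,1/300]$ there is a probability distribution on the core such that, for every player $i$,
\[
\Pr\big[\,|x_i-c_i|\ge\alpha R_i\,\big]\ \ge\ \tfrac12\,T^{-C\alpha}.
\]
\end{theorem}

Note that $2\le T\le n+2$ for every game.

\begin{corollary}\label{cor.main}
Under the same hypotheses, for all $1\le p<\infty$,
\[
\diam_p\ \ge\ \Omega\big(\min\{1,\ p/\log T\}\big)\cdot\|R\|_p ,
\]
with an absolute implied constant.
\end{corollary}

\begin{proof}
Take $\alpha=\min\{1/300,\,p/\ln T\}$. Then $\mathbb E\|x-c\|_p^p\ge\frac12(\alpha e^{-C})^p\|R\|_p^p$, and $c$ is in the core.
\end{proof}

The proof of Theorem~\ref{thm.main} has three parts. Section~\ref{sec.camps} identifies sets of players who can all gain together, called camps. Section~\ref{sec.carve} builds one large random camp from a suitable list of camps. Sections~\ref{sec.width} and~\ref{sec.minor} construct the lists.

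\subsection{Camps}\label{sec.camps}

If $\bar\imath$ gains, then $i$ loses, and her other possible partners may have to gain. We record this in a digraph $D$ on the active players. For each contested edge $ij\notin M$ it has the two arcs $\bar\imath\to j$ and $\bar\jmath\to i$, each with slack $s_{ij}$ and with \emph{length} $s_{ij}/\max\{r_i,r_j\}$.

For an arc $u\to v$ with slack $s$, the last constraint of (\ref{eq.core}) reads $t_u-t_v\le s$, and Lemma~\ref{lem.center} gives $|r_u-r_v|\le s$. Let $d$ denote directed distance in $D$. Every walk from $u$ to $v$ has a \emph{mirror} from $\bar v$ to $\bar u$ of the same length, so $d(u,v)=d(\bar v,\bar u)$.

\begin{lemma}\label{lem.far}
Every active player $a$ has $d(a,\bar a)\ge1$.
\end{lemma}

\begin{proof}
Choose a core imputation $c+t$ with $t_a=r_a$, and put $f_u=t_u/r_u\in[-1,1]$. For an arc $u\to v$ with slack $s$,
\[
\max\{r_u,r_v\}\,(f_u-f_v)\le t_u-t_v+|r_u-r_v|\le2s .
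\]
So $f$ drops by at most twice the length of each arc. But $f_a=1$ and $f_{\bar a}=-1$.
\end{proof}

\begin{example}\label{ex.triangle}
Attach a pendant edge to each vertex of a triangle, and give all six edges weight $2$. Every player has center $1$ and range $2$. The digraph $D$ is a hexagon whose arcs have length zero and alternate in direction. Each player is at directed distance $\infty$, and undirected distance $0$, from her partner.
\end{example}

\begin{definition}
A set $A$ of active players is a \emph{$\delta$-camp} if $d(a,\bar b)>\delta$ for all $a,b\in A$. It \emph{covers} the pair $\{u,\bar u\}$ if it contains $u$ or $\bar u$.
\end{definition}

\begin{lemma}\label{lem.ball}
If $2\rho+\delta<1$, then any set of players within distance $\rho$ from a single player $z$ is a $\delta$-camp.
\end{lemma}

\begin{proof}
For $a,b$ in the set, $1\le d(z,\bar z)\le d(z,a)+d(a,\bar b)+d(\bar b,\bar z)\le2\rho+d(a,\bar b)$.
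\end{proof}

\begin{lemma}\label{lem.gain}
Let $A$ be a $\delta$-camp with $0<\delta\le1$. Some core imputation $x$ has $x_a-c_a=c_{\bar a}-x_{\bar a}=\delta R_a/6$ for all $a\in A$.
\end{lemma}

\begin{proof}
For active $u$, put
\[
\phi(u)=\max\{0,\delta-d(A,u)\},\qquad f_u=\phi(u)-\phi(\bar u),\qquad t_u=f_ur_u/3 .
\]
Then $|f_u|\le1$ and $t_{\bar u}=-t_u$. Along an arc, and along its mirror, $\phi$ drops by at most the length of the arc. So for an arc $u\to v$ with slack $s$ we have $(f_u-f_v)r_u\le2s$, and
\[
3(t_u-t_v)=(f_u-f_v)r_u+f_v(r_u-r_v)\le3s .
\]
Thus (\ref{eq.core}) holds. For $a\in A$ we have $\phi(a)=\delta$ and $\phi(\bar a)=0$.
\end{proof}

\subsection{From a sparse list to a random camp}\label{sec.carve}

From now on $\Delta=1/12$. Given a list $K_1,\dots,K_m$ of sets of active players, let $d_q(v)$ be the distance from $K_q$ to $v$ in the digraph obtained by deleting $K_1\cup\dots\cup K_{q-1}$ from $D$. It is infinite if $v$ has been deleted. We say that $K_q$ \emph{reaches} $v$ if $d_q(v)\le\Delta$. A player in none of the sets is \emph{unlisted}.

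\begin{definition}\label{def.sparse}
For $\tau\ge1$, a list of $2\Delta$-camps is \emph{$\tau$-sparse} if:
\begin{enumerate}
\item every player is reached by at most $\tau$ sets of the list;
\item the unlisted players can be given signs so that two unlisted partners have opposite signs, and every arc between unlisted players joins equal signs.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem.carve}
Given a $\tau$-sparse list and $0<\delta\le1/48$, there is a random $\delta$-camp that covers each pair of active partners with probability at least $\frac12(4\tau)^{-48\delta}$.
\end{lemma}

\begin{proof}
No $K_q$ reaches both $u$ and $\bar u$. Otherwise there would be $a,b\in K_q$ with $d(a,\bar b)\le d(a,u)+d(b,\bar u)\le2\Delta$.

Let $\xi_1,\dots,\xi_m$ be independent exponential variables of rate $\beta=48\ln(4\tau)$. Put $\rho_q=\min\{\xi_q,\Delta/2\}$ and $B_q=\{v:d_q(v)\le\rho_q\}$. Note that $\rho_q+\delta\le\Delta$, and that $K_q\subseteq B_1\cup\dots\cup B_q$.

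For a pair $\{u,\bar u\}$, put $e_q=\min\{d_q(u),d_q(\bar u)\}$. Its \emph{deciding index} is the first $q$ with $e_q\le\rho_q+\delta$. We form a set $A$ as follows.
\begin{itemize}
\item If the deciding index is $q$ and a member of the pair is in $B_q$, put that member in $A$.
\item If the deciding index is $q$ and neither member is in $B_q$, put neither in $A$.
\item If there is no deciding index, both members are unlisted. Put the one with positive sign in $A$.
\end{itemize}

\emph{The set $A$ is a $\delta$-camp.} Suppose $a,b\in A$ and $P$ is a walk from $a$ to $\bar b$ of length at most $\delta$. Its mirror $\bar P$ goes from $b$ to $\bar a$.

If no $B_q$ meets $P\cup\bar P$, all vertices of both walks are unlisted, and $a$ and $b$ were chosen for their positive sign. Then $P$ shows that $\bar b$ is positive too, a contradiction.

Otherwise let $B_q$ be the first ball that meets $P\cup\bar P$. By symmetry, assume that it meets $P$. The walk $P$ avoids $K_1,\dots,K_{q-1}$, so $d_q(\bar b)\le\rho_q+\delta$. Hence the pair of $b$ has a deciding index $q'\le q$, and $b\in B_{q'}$ because $b\in A$. Since $b$ lies on $\bar P$, we get $q'=q$. Thus $K_q$ reaches both $b$ and $\bar b$, a contradiction.

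\emph{The probability.} Fix a pair. Only the at most $2\tau$ indices with $e_q\le\Delta$ can be deciding. Consider the experiment on these indices with $\xi_q$ in place of $\rho_q$. Given that $q$ is the first of them with $\xi_q\ge e_q-\delta$, memorylessness gives $\xi_q\ge e_q$ with probability at least $e^{-\beta\delta}$. So this experiment covers the pair with probability at least $e^{-\beta\delta}$. It agrees with the real one unless one of these $\xi_q$ exceeds $\Delta/2$, which has probability at most
\[
2\tau e^{-\beta\Delta/2}=\tfrac12(4\tau)^{-1}\le\tfrac12e^{-\beta\delta}.\qedhere
\]
\end{proof}

\begin{remark}
The list of all singletons is $n$-sparse. So Lemmas~\ref{lem.gain} and~\ref{lem.carve} already prove Theorem~\ref{thm.main} with $n+2$ in place of $T$. Once the ranges are known, that lottery is sampled with $O(n)$ exponential variables and shortest path computations.
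\end{remark}

\subsection{Graphs of small bipartite width}\label{sec.width}

\begin{lemma}\label{lem.width}
If $H$ has bipartite width $\kappa$, there is an $O((\kappa+1)^4)$-sparse list.
\end{lemma}

\begin{proof}
Take a decomposition of $H$ as in Definition~\ref{def.width}. Add to $X$, and to each bag, the partners of their members. Since every pair of partners shared a bag, we obtain a tree decomposition of the undirected graph underlying $D$, and each vertex outside $X$ still lies in one bag.

Let $X_z$ be the set of vertices of $X$ in the bag of node $z$. Then $|X_z|\le k:=2\kappa$. Indeed, a vertex outside the old $X$ shared its only old bag with its partner, so every pair in $X_z$ meets the old $X$ inside the old bag.

Root the tree, and let $V_z$ be the union of the bags in the subtree of $z$. The intersection of two adjacent bags lies in $X$. We use the usual separation property in two forms.
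\begin{itemize}
\item[(a)] A walk that meets both $V_z$ and a bag outside the subtree of $z$ contains a vertex of $X_z\cap X_{z'}$, where $z'$ is the parent of $z$.
\item[(b)] Let a walk start in $X_z$ and end in the bag of a descendant $y$. Then it visits $X_{z'}$ for every $z'$ on the tree path from $z$ to $y$. Its last visits to these sets occur in the order of the tree path, and from its last visit to $X_{z'}$ onward it stays in $V_{z'}$.
\end{itemize}

\emph{The construction.} Each node $z$ inherits a stack of vertex sets from its parent; the root starts with the empty stack. If some set in the stack is disjoint from $X_z$, pop the lowest such set and everything above it. Let $F_z$ be the union of the sets that remain, and put $D_z=D[V_z\setminus F_z]$. Let $L_z$ be the set of vertices within distance $\Delta$ from $X_z\setminus F_z$ in $D_z$. Push $L_z$ if it is non-empty.

The sets in the resulting stack are disjoint, each meets $X_z$, and together they contain $X_z$. In particular the stack has height at most $k$.

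To form the list, go through the nodes with parents before children. At node $z$, list the ball of radius $\Delta$ in $D_z$ from each vertex of $X_z\setminus F_z$. These at most $k$ balls have union $L_z$, and they are $2\Delta$-camps by Lemma~\ref{lem.ball}. All of $X$ is listed, so the bipartition of $H-X$ supplies the signs in Definition~\ref{def.sparse}.

\emph{Marked nodes.} Fix a vertex $v$. Let $y$ be the highest node whose bag contains $v$, and let $\pi$ be the path from the root to $y$. Call a node of $\pi$ \emph{early} if $v$ does not belong to $L_z$ for this node or for any node $z$ above it. An early node $z$ is \emph{marked} if $D_z$ contains a walk $P_z$ of length at most $2\Delta$ from $X_z$ to $v$.

Suppose a ball listed at $z$ reaches $v$. The witnessing walk avoids all earlier sets, hence avoids $F_z$ and the $X$-vertices in the parent's bag. By (a), it lies in $D_z$, and $z$ is on $\pi$. Also, $v$ has not been listed before. So $z$ is marked or is the first node of $\pi$ that is not early. It therefore suffices to show that at most $k^3$ nodes are marked; this gives $\tau\le\max\{1,k(k^3+1)\}$.

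Suppose $z$ is marked and $L_z$ is popped at an early node $z'$ of $\pi$. We say that $z'$ \emph{absorbs} $z$. Then $F_{z'}\subseteq F_z$. By (b), the part of $P_z$ from its last visit to $X_{z'}$ lies in $D_{z'}$, so $z'$ is marked. That part has length greater than $\Delta$, because $v\notin L_{z'}$. The preceding part therefore has length less than $\Delta$, and so $L_z$ meets $X_{z'}$. Consequently $L_z$ was not the lowest set popped, and $L_{z'}$ takes a strictly lower position in the stack than $L_z$ had.

Absorption thus organizes the marked nodes into a forest, in which each leaf-to-root path has at most $k$ nodes. The roots correspond to sets in the stack of the last early node, so there are at most $k$ of them. It remains to show that each tree of this forest has at most $k$ leaves.

Let $z^*$ be a root. For a leaf $z$ of its tree, let $u_z$ be the last vertex of $P_z$ in $X_{z^*}$. As above, the part of $P_z$ from $u_z$ lies in $D_{z^*}$, so the part up to $u_z$ has length less than $\Delta$.

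Take two leaves $z,z'$ of this tree, with $z$ above $z'$ on $\pi$. Follow the absorptions from $z$ to the marked node $z''$ whose set is in the stack that $z'$ inherits; possibly $z''=z$. Since $z'$ absorbs no marked node, $L_{z''}\subseteq F_{z'}$. The part of $P_z$ from its last visit to $X_{z''}$ up to $u_z$ lies in $D_{z''}$ and has length less than $\Delta$. Hence $u_z\in L_{z''}\subseteq F_{z'}$. But $u_{z'}\notin F_{z'}$. So distinct leaves give distinct vertices of $X_{z^*}$, as required.
\end{proof}

\subsection{Graphs with an excluded minor}\label{sec.minor}

Let $\Gamma$ be obtained from $H$ by contracting the edges of $M$. We call its vertices \emph{pairs}. A \emph{stroke} is the set of pairs visited by a walk of $D$ of length at most $2\Delta$. Strokes are connected in $\Gamma$, and a single pair is a stroke. Two pairs are \emph{linked} if some stroke contains both.

\begin{lemma}\label{lem.stroke}
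The pairs linked to at least one pair of a given stroke can be covered by two $2\Delta$-camps.
\end{lemma}

\begin{proof}
Let the stroke come from a walk from $a$ to $b$. Every player in its pairs lies on the walk or on its mirror, and so is within distance $2\Delta$ from $a$ or from $\bar b$. A linked pair has a member within distance $2\Delta$ from one of these players, after mirroring the linking walk if necessary. So the balls of radius $4\Delta$ from $a$ and from $\bar b$ cover it. Apply Lemma~\ref{lem.ball}.
\end{proof}

\begin{lemma}\label{lem.sep}
Suppose $\Gamma$ has no $K_h$ minor. Let $Y$ be a non-empty set of pairs and let $0<\varepsilon<1$. Then $Y$ can be partitioned into a \emph{near} set, a \emph{waste} set and some \emph{parts} so that:
\begin{enumerate}
\item the near set is covered by $O(h^2\varepsilon^{-1}\log n)$ $2\Delta$-camps;
\item the waste set has at most $\varepsilon|Y|$ pairs;
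\item each part has at most $|Y|/2$ pairs, and pairs in different parts are not linked.
\end{enumerate}
\end{lemma}

\begin{proof}
Call the members of $Y$ \emph{targets}, and call a set \emph{heavy} if it contains more than $|Y|/2$ targets. If no component of $\Gamma$ is heavy, the components define the parts. Otherwise start with the heavy component $U$. Choose an integer $b=O(\varepsilon^{-1}\log n)$ with $(1+\varepsilon)^{b-1}>n$.

We maintain a heavy connected set $U$ and a family of disjoint connected \emph{branch sets} outside $U$, initially empty. The branch sets are adjacent to each other and to $U$, so there are at most $h-2$ of them. Every neighbor of $U$ outside $U$ will lie in a branch set or in a \emph{deleted layer}.

Two pairs in $U$ are \emph{one step} apart if they are adjacent in $\Gamma$ or lie in a stroke contained in $U$. Divide $U$ into layers by the number of steps from an arbitrary pair of $U$. An iteration removes a non-empty set $Z$ from $U$, chosen as follows.

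\emph{Case 1: there are at most $6b$ layers.} Join the starting pair, in fewer than $6b$ steps, to a neighbor of each branch set. Let $Z$ consist of the starting pair and the edges' ends and strokes used. It is a connected subset of $U$ and a union of $O(hb)$ strokes. Make it a new branch set.

\emph{Case 2: there are more than $6b$ layers.} Choose a layer such that at most half of the targets in $U$ lie before it and at most half lie after it. One of the two sides has at least $3b$ layers. Starting from the outer end of that side, form $b$ consecutive blocks of three layers.

Some block has at most $\varepsilon$ times as many targets as the preceding blocks together. Otherwise the total would be at least $(1+\varepsilon)^{b-1}>n$. Declare the targets of this block to be waste, and let $Z$ be its middle layer, which becomes a deleted layer. Removing $Z$ separates the preceding blocks from every heavy component. So we may charge the new waste to their targets, and no target is charged twice. This proves statement 2.

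If $U\setminus Z$ has a heavy component, make it the new $U$, drop the branch sets not adjacent to it, and iterate. Otherwise stop. At that point there are at most $h-1$ branch sets. The near set consists of the non-waste targets linked to a pair in a branch set. Lemma~\ref{lem.stroke} gives statement 1.

Divide the remaining targets into those outside the last $U$ and those in each component of $U\setminus Z$. Each of these parts has at most $|Y|/2$ pairs.

Suppose a stroke joins a target in a component $U'$ of $U\setminus Z$ to a pair outside $U'$. Follow its walk, forward or backward, from the target to the first pair outside $U'$. If that pair is in a branch set, the target is near or waste. Otherwise it is in a deleted layer. The portion of the walk we followed lies in the set $U$ of the iteration that deleted this layer. So the target was at most one step from the layer, and is waste. This proves statement 3.
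\end{proof}

\begin{lemma}\label{lem.minor}
If $H$ has no $K_h$ minor, there is an $O(h^2\log^4n)$-sparse list.
\end{lemma}

\begin{proof}
The graph $\Gamma$ has no $K_h$ minor either. Put $\lambda=\lfloor\log_2n\rfloor+1$ and $\varepsilon=1/(2\lambda)$. Apply Lemma~\ref{lem.sep} to a set $Y$ of pairs, and recursively to its parts. There are at most $\lambda$ levels, so the total waste is at most $|Y|/2$.

Different sets at one level contain no linked pairs. Restrict each camp to the players of the near set for which it was made. Then the union of one camp from each set at that level is again a $2\Delta$-camp. So all near sets at one level are covered by $O(h^2\log^2n)$ camps, and at least half of $Y$ is covered by $O(h^2\log^3n)$ camps.

Start with all pairs and repeat on the uncovered ones. After $\lambda$ repetitions, $O(h^2\log^4n)$ camps cover every pair. List them in any order. The first condition of Definition~\ref{def.sparse} follows from the length of the list. The second holds with all signs positive, since no two partners are both unlisted.
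\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
By Lemmas~\ref{lem.width} and~\ref{lem.minor}, there is a $\tau$-sparse list with $4\tau\le T^{O(1)}$. Apply Lemma~\ref{lem.carve} with $\delta=6\alpha\le1/48$, and turn the random camp into a core imputation by Lemma~\ref{lem.gain}. Both members of a covered pair have $|x_i-c_i|=\alpha R_i$. For inactive players there is nothing to prove.
\end{proof}

\section{The Logarithmic Loss is Unavoidable}\label{sec.tight}

We use the following case of a theorem of Lubotzky, Phillips and Sarnak \cite{LPS88}. For infinitely many $N$ there is a $6$-regular graph on $N$ vertices with girth $\Omega(\log N)$, all of whose adjacency eigenvalues, except for one copy of $6$, have absolute value at most $2\sqrt5$.

\begin{theorem}\label{thm.tight}
There is a constant $\gamma>0$ such that, for infinitely many $n$, some concurrent game on $n$ players has the following properties. Its maximum weight matching is unique and all its ranges are equal and positive. For every core imputation $x$ and every $\alpha>0$, at most a fraction $4n^{-\gamma\alpha}$ of the players have $|x_i-c_i|>\alpha R_i$. Moreover, for all $1\le p<\infty$,
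\[
\diam_p\le O(p/\log n)\cdot\|R\|_p .
\]
\end{theorem}

\begin{proof}
Let $\Lambda$ be one of the graphs above, with adjacency matrix $A$ and girth $g$. Take its prism game from Example~\ref{ex.prism}. It has $n=2N$ players, each with range $g=\Omega(\log n)$.

Let $t$ describe a core imputation, and let $j$ be odd. An alternating sum of the edge constraints shows that the ends $u,v$ of any walk of $j$ edges satisfy $|t_u+t_v|\le j$. So no such walk has both ends in $S=\{v:t_v>j/2\}$. Therefore
\[
0=\mathbf 1_S^{\top}A^j\mathbf 1_S\ \ge\ 6^j|S|^2/N-(2\sqrt5)^j|S| ,
\]
which gives $|S|\le(\sqrt5/3)^jN$. The same bound holds for $-t$.

For $a\ge1/2$, take the largest odd $j\le2a$. It follows that at most a fraction $4(5/9)^a$ of the players have $|x_i-c_i|>a$. For $0\le a<1/2$ this bound is trivial. Putting $a=\alpha g$ gives the first claim. Integrating the tail bound gives $\|x-c\|_p=O(p)\,n^{1/p}$, while $\|R\|_p=g\,n^{1/p}$. The triangle inequality finishes the proof.
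\end{proof}

These games have bipartite width at most $n$ and no $K_{n+1}$ minor. Taking disjoint copies preserves both facts and the ratio $\diam_p/\|R\|_p$. So the dependence on $\log\kappa$ in Corollary~\ref{cor.main} is tight, and the term $\log h$ is needed, however many players there are.

\begin{remark}
A longer menu of imputations helps little. By a union bound, for any $m$ core imputations of these games, all but a fraction $4mn^{-\gamma\alpha}$ of the players stay within $\alpha R_i$ of the center in every one of them. Spanning a constant fraction of the sum of the ranges thus takes $n^{\Omega(1)}$ imputations. In an assignment game, two imputations span all of it.
\end{remark}

\section{The Third Question: Computing the Diameter}

\begin{theorem}\label{thm.hard}
Computing $\diam_1$ is NP-hard for concurrent games with edge weights in $\{2,4\}$.
\end{theorem}

\begin{proof}
We reduce from unweighted maximum cut \cite{GJS76}. Let the given graph have $N$ vertices, $m$ edges and maximum cut size $\mu$. For each vertex $v$, create players $v,\bar v$ joined by an edge of weight $2$. For each edge $e=uv$, with its ends in some fixed order, create players $e,\bar e$ joined by an edge of weight $4$. Add the edges $e\bar u$, $\bar eu$, $ev$ and $\bar e\bar v$, of weight $2$.

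Paying $1$ to each vertex player and $2$ to each edge player satisfies all edges and is tight on the perfect matching of partners. So the game is concurrent. Its core pays $1\pm t_v$ to $v,\bar v$ and $2\pm y_e$ to $e,\bar e$, where
\[
|t_v|\le1,\qquad|y_e-t_u|\le1,\qquad|y_e+t_v|\le1 .
\]
The bound $|y_e|\le2$ is implied. The core is centrally symmetric, so $\diam_1=4\max(\|t\|_1+\|y\|_1)$.

Given $t$, the largest feasible $|y_e|$ is $1+\min\{|t_u|,|t_v|\}$ if $t_u$ and $t_v$ have opposite signs, and $1-\min\{|t_u|,|t_v|\}$ otherwise. For $\theta\in[0,1]$, the signs of $t$ define a cut of the subgraph induced by $\{v:|t_v|>\theta\}$. Let $\psi(\theta)$ be the number of its cut edges minus the number of its uncut edges. Then the largest $\|y\|_1$ is $m+\int_0^1\psi(\theta)\,d\theta$.

Extending a cut greedily to the whole graph does not decrease this difference, so $\psi(\theta)\le2\mu-m$. Hence $\|t\|_1+\|y\|_1\le N+2\mu$, with equality for the $\pm1$ vector of a maximum cut. So $\diam_1=4N+8\mu$.
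\end{proof}

\section{Discussion}

Theorems~\ref{thm.main} and~\ref{thm.tight} determine the worst-case ratio $\diam_p/\|R\|_p$ up to constant factors, as a function of the number of players and as a function of the bipartite width. For excluded minors a gap remains. On planar graphs we prove only $\diam_1\ge\Omega(1/\log\log n)\,\|R\|_1$. Is the ratio bounded below by a constant?

Bipartite graphs can have large clique minors, yet lose nothing. This suggests that the largest odd clique minor of the contested graph may be the right parameter.

Finally, Corollary~\ref{cor.main} shows that the sum of the ranges, which is computable in polynomial time, approximates $\diam_1$ within a factor $O(\log n)$. Theorem~\ref{thm.hard} rules out only exact computation. The best achievable factor is open.

\begin{thebibliography}{AGTY14}
\bibitem[AGTY14]{AGTY14} T. Andersson, J. Gudmundsson, D. Talman, and Z. Yang. A competitive partnership formation process. \emph{Games and Economic Behavior}, 86, 2014.
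\bibitem[AM85]{AM85} N. Alon and V. D. Milman. $\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators. \emph{Journal of Combinatorial Theory B}, 38, 1985.
\bibitem[AT14]{AT14} A. Alkan and A. Tuncay. Pairing games and markets. FEEM working paper, 2014.
\bibitem[Bar96]{Bar96} Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. In \emph{FOCS}, 1996.
\bibitem[BBJ+23]{BBJ+23} M. Benedek, P. Bir\'o, M. Johnson, D. Paulusma, and X. Ye. The complexity of matching games: A survey. \emph{Journal of Artificial Intelligence Research}, 77, 2023.
\bibitem[BKP12]{BKP12} P. Bir\'o, W. Kern, and D. Paulusma. Computing solutions for matching games. \emph{International Journal of Game Theory}, 41, 2012.
\bibitem[Bou85]{Bou85} J. Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. \emph{Israel Journal of Mathematics}, 52, 1985.
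\bibitem[CF25]{CF25} J. Conroy and A. Filtser. How to protect yourself from threatening skeletons: Optimal padded decompositions for minor-free graphs. In \emph{STOC}, 2025.
\bibitem[DGS86]{DGS86} G. Demange, D. Gale, and M. Sotomayor. Multi-item auctions. \emph{Journal of Political Economy}, 94, 1986.
\bibitem[DIN99]{DIN99} X. Deng, T. Ibaraki, and H. Nagamochi. Algorithmic aspects of the core of combinatorial optimization games. \emph{Mathematics of Operations Research}, 24, 1999.
\bibitem[EGHK21]{EGHK21} E. Eiben, R. Ganian, T. Hamm, and O. Kwon. Measuring what matters: A hybrid approach to dynamic programming with treewidth. \emph{Journal of Computer and System Sciences}, 121, 2021.
\bibitem[FFI+24]{FFI+24} A. Filtser, T. Friedrich, D. Issac, N. Kumar, H. Le, N. Mallek, and Z. Zeif. Optimal padded decomposition for bounded treewidth graphs. arXiv preprint, 2024.
\bibitem[GJS76]{GJS76} M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoretical Computer Science}, 1, 1976.
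\bibitem[KPR93]{KPR93} P. Klein, S. Plotkin, and S. Rao. Excluded minors, network decomposition, and multicommodity flow. In \emph{STOC}, 1993.
\bibitem[KPRT97]{KPRT97} P. Klein, S. Plotkin, S. Rao, and \'E. Tardos. Approximation algorithms for Steiner and directed multicuts. \emph{Journal of Algorithms}, 22, 1997.
\bibitem[KSS14]{KSS14} Y. Kanoria, D. Saban, and J. Sethuraman. The size of the core in assignment markets. arXiv:1407.2576, 2014.
\bibitem[LLR95]{LLR95} N. Linial, E. London, and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. \emph{Combinatorica}, 15, 1995.
\bibitem[LPS88]{LPS88} A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. \emph{Combinatorica}, 8, 1988.
\bibitem[Mat97]{Mat97} J. Matou\v{s}ek. On embedding expanders into $\ell_p$ spaces. \emph{Israel Journal of Mathematics}, 102, 1997.
\bibitem[PRS94]{PRS94} S. Plotkin, S. Rao, and W. D. Smith. Shallow excluded minors and improved graph decompositions. In \emph{SODA}, 1994.
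\bibitem[SS71]{SS71} L. S. Shapley and M. Shubik. The assignment game I: The core. \emph{International Journal of Game Theory}, 1, 1971.
\bibitem[Tho81]{Tho81} G. L. Thompson. Auctions and market games. In \emph{Essays in Game Theory and Mathematical Economics in Honor of Oskar Morgenstern}, 1981.
\bibitem[Tho04]{Tho04} M. Thorup. Compact oracles for reachability and approximate distances in planar digraphs. \emph{Journal of the ACM}, 51, 2004.
\bibitem[Vaz22]{Vaz22} V. V. Vazirani. New characterizations of core imputations of matching and $b$-matching games. arXiv:2202.00619, 2022.
\end{thebibliography}

\end{document}
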